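# The sample size needed for variable selection in multi-response regression with random design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mbina Mbina, Nkiet and Nguessan select variables in the model $Y=BX+\varepsilon$, with $p$ random predictors and $q$ responses, through a criterion that is positive exactly for the relevant predictors. We ask how many observations any method needs when this criterion is at least a fixed $\delta$ for each relevant predictor. We assume $p\ge q$, bounded fourth moments in every direction, and spectral norm at most 1 for $B$ and for the covariance matrices of $X$ and $\varepsilon$. The covariance of $X$ is unknown and invertible, and may be arbitrarily ill-conditioned. For every $\delta\in(0,1)$ outside one sequence tending to zero, there is an integer $m\ge2$ with $\frac1{2\delta}-1<m<\frac1\delta+2$ such that, for large $q$, the answer is
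$$q^{1-1/m}(\log q)^{1/m}+\sqrt{q\log p}+\log p .$$
This holds up to constants when $p/q$ is bounded, and up to a factor of order $(\log q)^2$ in general. The lower bound already holds for Gaussian data. It also holds when the number of relevant variables is given, or when only this number is sought.

**Keywords.** Variable selection; Multivariate linear regression; Random design; Minimax lower bound; Moment matching

## 1. Introduction

Variable selection with several responses and random predictors has been studied under various sets of assumptions. Mbina Mbina, Nkiet and Nguessan [12] fix the dimensions and assume only fourth moments and an invertible design covariance. They introduce a criterion $\xi_K$ and reduce selection to the estimation of a permutation and a dimensionality. Their estimator inverts empirical covariance matrices, so it needs more observations than predictors. The same is true of the knock-one-out methods developed for growing dimensions [1]. With fewer observations, sharp results are known for the group Lasso under sparsity and irrepresentability conditions [14], and for sparse models with one response [5]. In signal processing, supports larger than the number of observations have been recovered when the coefficients are random and uncorrelated [6, 15]. The optimal order is found in [15] when each response has its own isotropic design.

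The work closest to ours in method concerns another problem, estimating the noise variance for one response. Verzelen and Gassiat [18] showed that an unknown design covariance makes this much harder. Kong and Valiant [9], building on [8], showed that accuracy $\epsilon$ takes $p^{1-\Theta(\sqrt\epsilon)}$ observations when the condition number is unrestricted. Their bounds agree up to a constant factor in $\epsilon$, which does not fix the exponent. From them we take the idea of estimating low-order moments of a covariance matrix that cannot itself be estimated.

In this paper we determine how far the sample size required in [12] can be reduced, using the criterion of [12] as the measure of signal. We assume $p\ge q$, the norm and moment bounds (A1) and (A2) below, and a fixed signal level $\delta$ outside an exceptional sequence. For $p=q$, the optimal sample size then has exact order $p^{1-1/m}(\log p)^{1/m}$, where $m$ is an integer of order $1/\delta$. Thus exact selection is possible from far fewer observations than there are relevant variables, with no sparsity and no lower bound on eigenvalues. For general $p\ge q$ our bounds differ by a factor of order $(\log q)^2$. The main step is a lower bound that applies to every pair of models whose mixed moments agree up to a given order.

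Section 2 presents the model and the moments that determine $m$. Section 3 gives the selection procedure and the lower bound. Section 4 compares the result with related settings and with [12]. The proofs are in Section 5.

## 2. Model and criterion for selection

This section states the problem, identifies the moments that reveal whether a variable is relevant, and estimates them. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm.

### 2.1. Model and statement of the problem

We observe $n$ independent copies of $Z=(X,Y)\in\mathbb R^p\times\mathbb R^q$, where
$$Y=BX+\varepsilon .$$
The vectors $X$ and $\varepsilon$ are centered and independent, with covariances $V_1$ and $\Sigma$. The covariance of $Z$ is
$$V=\begin{pmatrix}V_1&V_{12}\\V_{21}&V_2\end{pmatrix}=\begin{pmatrix}V_1&V_1B^T\\BV_1&BV_1B^T+\Sigma\end{pmatrix}.\tag{1}$$
The aim is to find $I_1=\{j:Be_j\ne0\}$. Its cardinality $s$ is called the dimensionality.

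The criterion of [12] is $\xi_K=\|V_{12}-V_1\Pi_KV_{12}\|_F$, where $\Pi_K$ is the inverse of the $K\times K$ block of $V_1$, extended by zeros. Let $K_j=\{1,\dots,p\}\setminus\{j\}$ and $v_j=1/(V_1^{-1})_{jj}$. Then $V_1-V_1\Pi_{K_j}V_1=v_je_je_j^T$, so
$$\xi_{K_j}=v_j\|Be_j\|.$$

Fix $M\ge27$ and $\delta\in(0,1)$. Let $\mathcal P(p,q,\delta)$ be the class of laws satisfying:

- **(A1)** $0\prec V_1\preceq \mathrm{Id}$, $\|B\|\le1$ and $\Sigma\preceq\mathrm{Id}$.
- **(A2)** $\mathbb E\langle u,Z\rangle^4\le M$ for every unit vector $u$.
- **(A3)** $\xi_{K_j}\ge\delta$ for every $j\in I_1$.

Condition (A1) gives $\|V\|\le3$, so it implies (A2) for Gaussian laws. Since $\|B\|_F^2\le q$, the conditions imply $s\le q/\delta^2$, which is no restriction when $p=q$.

Let $n^*(p,q,\delta)$ be the least $n$ for which some estimator satisfies $P(\widehat I_1=I_1)\ge2/3$ for all $P\in\mathcal P(p,q,\delta)$. Constants $c,C$ may depend on $\delta$, $M$ and the integer $m$ introduced next. They never depend on $n$, $p$ or $q$.

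### 2.2. Characterization of $I_1$ by moments

A *rooted model* is a quadruple $\theta=(V_1,B,\Sigma,e)$, of any finite dimensions, with
$$0\preceq V_1\preceq\mathrm{Id},\qquad\|B\|\le1,\qquad0\preceq\Sigma\preceq\mathrm{Id},$$
where the root $e$ is a unit vector in the predictor space. It is *strict* if all these inequalities are strict, and *null* if $Be=0$. Put
$$v(\theta)=\min\{x^TV_1x:\langle x,e\rangle=1\},\qquad\xi(\theta)=v(\theta)\|Be\|.$$
If $V_1$ is invertible, then $1/v(\theta)=e^TV_1^{-1}e$. In particular, the root $e_j$ gives $\xi(\theta)=\xi_{K_j}$.

Let $P_1$ and $P_2$ be the projectors onto the predictor and response spaces. With $V$ as in (1), the *moments of order $k$* are
$$e^TVP_{w_1}VP_{w_2}\cdots P_{w_{k-1}}Ve,\qquad w\in\{1,2\}^{k-1}.$$
Let $\mu_m(\theta)$ be the vector of all moments of order at most $m$, and define
$$\delta_m=\sup\{\xi(\theta'):\ \mu_m(\theta')=\mu_m(\theta)\text{ for some null }\theta\}.$$
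This is the largest signal that moments of order at most $m$ can miss. The $\delta_m$ are universal constants and form a nonincreasing sequence. We have $\delta_1=1$, since $\mu_1$ does not involve $B$.

**Lemma 1.** *Let $m\ge2$, $L=\lfloor m/2\rfloor$ and $\delta>\delta_m$.*

*(i) The sets $\mathcal N_m=\{\mu_m(\theta):\theta\text{ null}\}$ and $\mathcal A_m=\{\mu_m(\theta):\xi(\theta)\ge\delta\}$ are compact and disjoint.*

*(ii) There is $\gamma>0$ such that $\sum_{k=0}^{L-1}\|V_{21}V_1^ke\|^2\ge\gamma$ whenever $\xi(\theta)\ge\delta$.*

**Lemma 2.** *Let $m\ge1$ and $\delta<\delta_m$. There are strict rooted models $\theta_0,\theta_1$ such that $\theta_0$ is null, $\xi(\theta_1)>\delta$ and $\mu_m(\theta_0)=\mu_m(\theta_1)$.*

**Proposition 1.** *For every $L\ge1$,*
$$\frac1{2\sqrt{4L^2+1}}\le\delta_{2L+1}\le\delta_{2L}\le\frac1{2L}.$$

### 2.3. Estimation of the moments

**Proposition 2.** *Let $m\ge2$ and $\eta>0$. There are $C$ and $d_0$, depending only on $m,\eta,M$, such that the following hold for $d\ge d_0$.*

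*(i) Let $Z$ be centered, of dimension at most $d$, with covariance $V$, and let it satisfy (A2). Let a unit vector $e$ and orthogonal projectors $Q_1,\dots,Q_{k-1}$ be given, with $k\le m$. From $Cd^{1-1/m}(\log d)^{1/m}$ copies of $Z$, one can estimate $e^TVQ_{k-1}V\cdots Q_1Ve$ within $\eta$, with failure probability at most $d^{-3}$.*

*(ii) Let $W$ have dimension at most $d$ and satisfy $\mathbb EWW^T\preceq M\,\mathrm{Id}$, and let $t\ge1$. From $C(\sqrt{td\log d}+t)$ copies of $W$, one can estimate $\|\mathbb EW\|^2$ within $\eta$, with failure probability at most $Ce^{-t}$.*

## 3. Selection of variables

We now give a procedure and then a lower bound for all procedures. Put
$$n_m(p,q)=q^{1-1/m}(\log q)^{1/m}+\sqrt{q\log p}+\log p.$$

### 3.1. Estimation of $I_1$

Let $\delta>\delta_m$. The *basic procedure* estimates, for each root $e_j$, the vector $\mu_m$ by Proposition 2(i). It selects $j$ if the estimate is closer to $\mathcal A_m$ than to $\mathcal N_m$ in the maximum norm.

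When $p$ is much larger than $q$, we first screen the predictors. Let $Q_K$ be the coordinate projector of $\mathbb R^p$ associated with a set $K$. With $L$ and $\gamma$ as in Lemma 1, put $\alpha=\gamma/(2L^2)$ and
$$\Gamma_j(K)=\sum_{k=0}^{L-1}\|V_{21}(Q_KV_1)^ke_j\|^2,\qquad\rho_j(K)=\|\mathbb E[X_j\,(X_K,Y)]\|^2.$$
A *round* turns $K$ into a set $\mathcal S(K)$ in two steps, each using fresh observations.

1. Estimate every $\rho_j(K)$ within $\alpha/(3L)$. Keep $j$ if the estimate is at least $2\alpha/(3L)$.
2. For the indices kept, estimate $\Gamma_j(K)$ within $\alpha/3$. Put $j$ in $\mathcal S(K)$ if the estimate is at least $2\alpha/3$.

The *full procedure* starts from $K=\emptyset$ and replaces $K$ by $K\cup\mathcal S(K)$ for $C\log q$ rounds. It computes $\mathcal S(K)$ once more, and applies the basic procedure to those predictors with fresh observations.

**Theorem 1.** *Let $m\ge2$ and $\delta_m<\delta<1$. In each case below, $P(\widehat I_1=I_1)\to1$ as $q\to\infty$, uniformly in $p$ and in $P\in\mathcal P(p,q,\delta)$.*

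*(i) We have $q\le p\le aq$ for a fixed $a$, and use the basic procedure with $C_a\,q^{1-1/m}(\log q)^{1/m}$ observations.*

*(ii) We have $p\ge q$, and use the full procedure with $C\,n_m(p,q)(\log q)^2$ observations.*

### 3.2. Optimality

**Theorem 2.** *Let $m\ge2$ and $0<\delta<\delta_{m-1}$. There is $c>0$ such that the following hold as $q\to\infty$, uniformly in $p\ge q$ and $n\le c\,n_m(p,q)$. The infima are over the Gaussian laws in $\mathcal P(p,q,\delta)$.*

*(i) $\sup_{\widehat I_1}\inf_PP(\widehat I_1=I_1)\to0$, even if the estimators are given $s$.*

*(ii) $\sup_{\widehat s}\inf_PP(\widehat s=s)\le\frac12+o(1)$.*

Thus both steps of the reduction in [12] fail below this sample size. By (i), one cannot find a permutation that puts the relevant variables first. By (ii), one cannot find the dimensionality.

The two theorems and Proposition 1 give the main result.

**Corollary.** *Let $\delta\in(0,1)\setminus\{\delta_2,\delta_3,\dots\}$, and let $m$ be the integer with $\delta_m<\delta<\delta_{m-1}$. Then $\frac1{2\delta}-1<m<\frac1\delta+2$. For all large $q$ and all $p\ge q$,*
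$$c\,n_m(p,q)\le n^*(p,q,\delta)\le C\,n_m(p,q)(\log q)^2 .$$
*If moreover $p/q$ stays bounded, then $n^*(p,q,\delta)\asymp q^{1-1/m}(\log q)^{1/m}$.*

## 4. Comparisons

**Known covariance.** If $V_1$ is known to be the identity, then $\xi_{K_j}^2=\|V_{21}e_j\|^2$ is a moment of order 2. For $p=q$, Proposition 2 then shows that $O(\sqrt{p\log p})$ observations suffice for every $\delta$. With $V_1$ unknown this remains true for $\delta>1/2$, but the exponent tends to 1 as $\delta\to0$.

**Fixed design.** No fixed design allows a sublinear sample size. Let $p=q$ and $n\le(1-\delta^2)p$. The projector onto the kernel of the design matrix has trace at least $\delta^2p$. Hence this kernel contains a unit vector $z$ with $z_j\ge\delta$ for some $j$. The matrices $z_j\mathrm{Id}$ and $z_j\mathrm{Id}-e_jz^T$ have norm at most 1, and their nonzero columns have norm at least $\delta$. They give the same responses, yet $j$ is relevant only for the first.

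**The estimator of [12].** We do not use Theorem 2 of [12], which needs a correction as stated. It allows a dimensionality penalty of order $n^{-\beta}$ for any $\beta\in(0,1)$. Fix $p,q$, and take $\Sigma\ne0$ and $\beta>1/2$. For a proper subset $K\supset I_1$, the empirical criterion times $\sqrt n$ converges in law to the norm of a nonzero Gaussian matrix. For $K\not\supset I_1$, the empirical criterion has a positive limit. For the full set it is exactly zero. That estimator therefore selects all variables with probability tending to one.

**What remains open.** We do not treat $q>p$ or the exceptional values $\delta=\delta_m$. We do not know whether the factor $(\log q)^2$ can always be removed. Each $\delta_m$ is the value of a finite-dimensional optimization problem (Section 5.1), but our explicit bounds on it differ by a factor of about two.

## 5. Proofs

### 5.1. Proof of Lemma 1

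(i) Apply to $e$ all products of at most $3m$ of the maps $V_1,B,B^T,\Sigma$. The resulting vectors span a subspace of predictors and a subspace of responses, each of dimension at most $2^{3m+1}$. Compressing $V_1,B,\Sigma$ to these subspaces gives a rooted model with the same $\mu_m$ and $\|Be\|$, and does not decrease $v$.

After padding with zeros, both sets are therefore images of rooted models of one fixed dimension. These models form a compact set, on which $\mu_m$ and $Be$ are continuous and $\xi$ is upper semicontinuous. So both sets are compact. They are disjoint because $\delta>\delta_m$.

(ii) We first show that
$$V_{21}V_1^ke=0\ \text{ for }0\le k<L\quad\Longrightarrow\quad\xi(\theta)\le\delta_{2L+1}.\tag{2}$$
Consider a moment of order at most $2L+1$ that contains $P_2$. It has at most $L$ factors $V$ before its first $P_2$, or at most $L$ after its last. It therefore vanishes under the hypothesis of (2). Hence $\mu_{2L+1}(\theta)=\mu_{2L+1}(V_1,0,\Sigma,e)$, which proves (2).

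The sum in (ii) is a sum of moments of order at most $2L\le m$. Since $\delta>\delta_m\ge\delta_{2L+1}$, it is positive on the compact set $\mathcal A_m$. ∎

### 5.2. Proof of Lemma 2

Let $\mathcal H$ be the affine hull of the vectors $\mu_m$ of strict null models. We first show that $\mathcal H$ contains $\mu_m(\theta)$ for every $\theta$. Note that moments make sense for any symmetric matrix $V$.

Let $\ell$ be an affine form vanishing on $\mathcal H$. For fixed dimensions and root, $\ell\circ\mu_m$ is a polynomial in $(V_1,B,\Sigma)$. It vanishes on an open subset of the linear space $\{Be=0\}$, hence on all of that space. So it vanishes at every symmetric $V$, positive or not, such that
$$V_1\text{ is invertible and }V_{21}V_1^{-1}e=0.\tag{3}$$

Now let $V$ be symmetric with $V_1$ invertible and $e^TV_1^{-1}e\neq0$. Suppose also that the vectors
$$P_{w_1}V\cdots P_{w_k}Ve,\qquad0\le k\le m+1,\quad w\in\{1,2\}^k,$$
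are linearly independent. In large enough dimensions such matrices are dense. Indeed, each condition is the nonvanishing of a polynomial, and the last holds for the adjacency matrix of a binary tree in which each internal vertex has one predictor child and one response child.

Let $E$ be the span of these vectors with $k\le m$. By independence, there is a vector $u$ in the predictor space with $u\perp e$ and $\langle u,Vx\rangle=\langle e,x\rangle$ for all $x\in E$. Then $z=e-Vu$ is orthogonal to $E$. Add one predictor coordinate and put
$$\widetilde V=\begin{pmatrix}V&z\\z^T&-z^Tu\end{pmatrix}.$$
This matrix agrees with $V$ on $E$, so it has the same $\mu_m$. The Schur complement of $V_1$ in $\widetilde V_1$ equals $-e^TV_1^{-1}e\ne0$, and $\widetilde V(u,1)=(e,0)$. Thus $\widetilde V$ satisfies (3), and $\ell\circ\mu_m$ vanishes at $V$. By density and padding it vanishes at every symmetric matrix, which proves the claim.

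Rooted models can be mixed with weights $\lambda_i$: take their direct sum, with root $\bigoplus_i\sqrt{\lambda_i}\,e^{(i)}$. For strict models, mixing averages $\mu_m$, $\|Be\|^2$ and $1/v$. Choose strict null models $\omega_0,\dots,\omega_k$ whose moment vectors form an affine basis of $\mathcal H$.

Take a null $\theta$ and a model $\theta'$ with the same $\mu_m$ and with $\xi(\theta')>\delta$. In both, replace $(V_1,B,\Sigma)$ by
$$(1-t)(V_1,B,\Sigma)+t(\mathrm{Id}/2,\,0,\,\mathrm{Id}/2).$$
The resulting models $\theta_t,\theta'_t$ are strict, $\theta_t$ is null, and $v(\theta'_t)\ge(1-t)v(\theta')$. By the claim,
$$\mu_m(\theta_t)-\mu_m(\theta'_t)=\sum_ia_i\,\mu_m(\omega_i),\qquad\sum_ia_i=0,$$
where $a_i\to0$ as $t\to0$.

Mix $\theta_t$ with the $\omega_i$ in the proportions $1:a_0^-:\dots:a_k^-$. Mix $\theta'_t$ with them in the proportions $1:a_0^+:\dots:a_k^+$. Both mixtures are strict and have the same $\mu_m$. The first is null, and the second has $\xi>\delta$ for small $t$. ∎

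### 5.3. Proof of Proposition 1

*Upper bound.* The formula
$$R(\sin^2\phi)=\frac{\sin(2L\phi)\cos\phi}{2L\sin\phi}$$
defines a polynomial of degree $L$ with $R(0)=1$ and $R(x)^2\le(1/x-1)/(4L^2)$ on $(0,1]$. Write $R(x)=1-xQ(x)$. The two numbers
$$\rho=\|R(V_1)e\|,\qquad\|V_{21}Q(V_1)e\|=\|Be-BR(V_1)e\|$$
are determined by $\mu_{2L}$. For a null model the second is at most $\rho$. So any model with the same moments as a null model has $\|Be\|\le2\rho$. If it is strict, then $2\rho\le\sqrt{1/v-1}/L$, and hence
$$\xi\le\sqrt{v(1-v)}/L\le1/(2L).$$
By Lemma 2 it suffices to consider strict models.

*Lower bound.* We use a weighted version of the tridiagonal quadratic form familiar from lower bounds for gradient methods [13]. For $x=(x_0,\dots,x_L)$, put $z_0=\sqrt L\,x_0$ and $z_i=x_i/2$ for $i\ge1$. Define $V_1$ by
$$x^TV_1x=\frac{(z_0-z_1)^2}{L+1/2}+\sum_{i=1}^{L-1}(z_i-z_{i+1})^2+2z_L^2 .$$
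By Cauchy–Schwarz this is at most $z_0^2/L+4\sum_{i\ge1}z_i^2=\|x\|^2$.

Take the root $e=e_0$. The reciprocals of the weights sum to $2L$, so the minimum of the form for given $z_0$ is $z_0^2/(2L)$. Thus $v=1/2$.

Let $b$ be a unit vector for which $z$ is constant, and take $B=b^T$ and $\Sigma=1$. Then $\|Be\|=(4L^2+1)^{-1/2}$, and $V_1b$ is a multiple of $e_L$. As $V_1$ is tridiagonal, $V_{21}V_1^ke=0$ for $k<L$. Now apply (2). ∎

### 5.4. Proof of Proposition 2

We use the median-of-means estimator (see [11]). From $n\ge Ct$ copies of a real variable with variance $\sigma^2$, where $t\ge1$, it estimates the mean within $C\sigma\sqrt{t/n}$, except with probability $e^{-t}$. Truncating by the norm and discarding points to control a spectral norm are ideas from robust mean estimation [2, 4].

(i) Use independent blocks of size $n=\lceil Ad^{1-1/m}(\log d)^{1/m}\rceil$, where $A$ is chosen below and the constants $C$ do not depend on it. Put $\lambda=d/n$. For large $d$,
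$$\lambda\ge d^{1/(2m)},\qquad\lambda^{m-1}(\log d)/n\le A^{-m}.$$

For a unit vector $x$, let $W=\langle Z,x\rangle Z$. Then $\mathbb EW=Vx$ and $\mathbb EWW^T\preceq M\,\mathrm{Id}$. Let $y(x)$ be the average of $W\mathbf 1\{\|W\|\le n\}$ over a block, and extend $y$ to all $x$ by positive homogeneity. By Cauchy–Schwarz and Markov's inequality,
$$\|\mathbb Ey(x)-Vx\|\le\sqrt M\,P(\|W\|>n)^{1/2}\le M\sqrt{\lambda/n}.$$

Let $\overline W$ be the centered truncated variable, so that $\|\overline W\|\le2n$. The variable $\|y(x)-\mathbb Ey(x)\|^2$ has mean at most $M\lambda$. Its variance is at most
$$n^{-3}\,\mathbb E\|\overline W\|^4+2n^{-2}\|\operatorname{Cov}\overline W\|_F^2\le C\lambda .$$
By Chebyshev's inequality, for any fixed $a$ and $x$ we have, except with probability $C/\lambda$,
$$\|y(x)\|\le C\sqrt\lambda\,\|x\|,\qquad|\langle a,y(x)-Vx\rangle|\le C\sqrt{\lambda/n}\,\|a\|\|x\|.\tag{4}$$

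Put $x_0=e$ and $x_i=Q_iy(x_{i-1})$ for $1\le i<k$, using a new block each time. Then
$$e^TVx_{k-1}-e^TVQ_{k-1}\cdots Q_1Ve=\sum_{i=1}^{k-1}\langle a_i,\,y(x_{i-1})-Vx_{i-1}\rangle,$$
where $a_i=Q_iV\cdots Q_{k-1}Ve$ is deterministic and has bounded norm. Apply (4) conditionally at each step. Except with probability $C/\lambda$, we get $\|x_i\|\le C\lambda^{i/2}$ for all $i$, and the sum is at most $C\sqrt{\lambda^{m-1}/n}$ in absolute value.

On a last block, estimate $e^TVx_{k-1}$ by median-of-means applied to $\langle Z,e\rangle\langle Z,x_{k-1}\rangle$, with $t=\log d$. The total error is at most $CA^{-m/2}$, except with probability $Cd^{-1/(2m)}$. Choose $A$ so that this error is at most $\eta$. The median of $16m+1$ independent repetitions then fails with probability at most $d^{-3}$ for large $d$.

(ii) Setting $W$ to zero when $\|W\|>A\sqrt d$ moves its mean by at most $M/A$. So we may assume $\|W\|^2\le Cd$. Take copies $W_1,\dots,W_n$. The matrix Chernoff bound [17, Theorem 5.1.1] gives
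$$\mathbb E\Big\|\sum_iW_iW_i^T\Big\|\le(e-1)Mn+Cd\log d=:\Lambda/2 .$$
Hence the set $\mathcal B$ of samples for which this norm is at most $\Lambda$ has probability at least $1/2$.

We use Talagrand's inequality [16, Theorem 3.1.1]. It states that, except with probability $2^{-k}P(\mathcal B)^{-2}$, there are two elements of $\mathcal B$ such that all but at most $k$ coordinates of the sample agree with the corresponding coordinate of one of the two. So, except with probability $4e^{-t}$, some index set $H$ omits at most $2t$ points and satisfies $\|\sum_{i\in H}W_iW_i^T\|\le2\Lambda$. Choose such a set and put $y=n^{-1}\sum_{i\in H}W_i$. Then $\|y\|\le\sqrt{2\Lambda/n}$.

Let $\zeta_i=\langle\mathbb EW,W_i\rangle$ and $T=\sqrt{n/t}$. By Bernstein's inequality, except with probability $Ce^{-t}$, at most $Ct$ of the $|\zeta_i|$ exceed $T$, and
$$\Big|\sum_i\zeta_i\mathbf 1\{|\zeta_i|\le T\}-n\|\mathbb EW\|^2\Big|\le C\sqrt{nt}.$$
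Removing the indices outside $H$ changes this sum by at most $2tT$. Restoring the large terms in $H$ changes it by at most $C\sqrt{t\Lambda}$, by Cauchy–Schwarz. Therefore
$$\big|\langle\mathbb EW,y\rangle-\|\mathbb EW\|^2\big|\le C\sqrt{t\Lambda}/n.$$
Median-of-means on $n$ further copies estimates $\langle\mathbb EW,y\rangle$ within $C\sqrt{t\Lambda}/n$. The total error is at most $\eta$ for the stated sample size. ∎

### 5.5. Proof of Theorem 1

(i) Take $d=p+q$, and take $\eta$ less than half the distance between $\mathcal N_m$ and $\mathcal A_m$. By Proposition 2(i), the procedure fails with probability at most $2^mp\,d^{-3}$.

(ii) The matrix $T_k(K)=V_{21}(Q_KV_1)^k$ has norm at most 1 and rank at most $q$. Also $\rho_j(K)=\|V_{21}e_j\|^2+\|Q_KV_1e_j\|^2$. Hence
$$\Gamma_j(K)\le L\min\{1,\rho_j(K)\},\qquad\sum_j\Gamma_j(K)\le Lq,\qquad\sum_j\rho_j(K)\le q+|K|.$$
Suppose all estimates have the required accuracy. Then step 1 keeps at most $C(q+|K|)$ indices, and
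$$\{j:\Gamma_j(K)\ge\alpha\}\subset\mathcal S(K),\qquad|\mathcal S(K)|\le3Lq/\alpha .$$

Deleting irrelevant predictors does not decrease $v_j$. Lemma 1(ii), applied to the model with predictors $K$, therefore gives
$$\Gamma_j(K)\ge\gamma\quad\text{whenever }j\in I_1\subset K.\tag{5}$$

For general $K$, put $D=I_1\setminus K$. Expanding at the first occurrence of $Q_D$ gives
$$T_k(K\cup D)=T_k(K)+\sum_{i<k}T_i(K)\,Q_DV_1(Q_{K\cup D}V_1)^{k-1-i}.$$
So $\|T_k(K\cup D)Q_D\|_F\le\sum_{i\le k}\|T_i(K)Q_D\|_F$. With (5), this yields
$$\gamma|D|\le\sum_{j\in D}\Gamma_j(K\cup D)\le L^2\sum_{j\in D}\Gamma_j(K).$$
If $D\ne\emptyset$, the average of $\Gamma_j(K)$ over $D$ is thus at least $2\alpha$. Since $\Gamma_j(K)\le L$, at least a fraction $\alpha/L$ of $D$ lies in $\mathcal S(K)$.

As $s\le q/\delta^2$, after $C\log q$ rounds we have $K\supset I_1$ and $|K|\le Cq\log q$. By (5), the last round returns a superset of $I_1$ of size at most $Cq$. The argument of (i) applies to it, with $d=Cq$.

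In each round we use Proposition 2 with $d=Cq\log q$ and $t=3\log p$. A round then fails with probability $O(q^{-2})$ and uses at most $Cn_m(p,q)\log q$ observations. Summing over the rounds completes the proof. ∎

### 5.6. Proof of Theorem 2

An estimator may ignore observations, so it suffices to treat separately the first term of $n_m$ and the sum of the other two. Steps 1–6 treat the first term. Put
$$n=\lfloor cq^{1-1/m}(\log q)^{1/m}\rfloor,\qquad N=\lfloor q^{1/(3m)}\rfloor,\qquad d=q-N .$$
Then $nN/d=o(\sqrt{n/d})=o(1)$. The constants $C$ below do not depend on $c$.

We construct models with $N+d$ predictors and $d$ responses. The remaining coordinates are independent standard Gaussian noise. Each of $N$ candidate predictors will be the root of a small model whose other variables are hidden in random directions.

We use the following bound [3]. For $a\le b$, the singular values of an $a\times b$ standard Gaussian matrix lie within $\sqrt a+t$ of $\sqrt b$, except with probability $2e^{-t^2/2}$.

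**Step 1: two small models.** Take $\theta_0,\theta_1$ from Lemma 2, with equal moments up to order $m-1$. After rotating and padding with independent variables of variance $1/2$, each has a root coordinate, $r_1$ other predictors and $r_2$ responses.

Put $r=r_1+r_2$. Append $r_2$ dummy predictors and prepend $r_1$ dummy responses, all independent with variance $1/2$. We obtain positive definite covariances $J_0,J_1$ on $\mathbb R\oplus(\mathbb R^2\otimes\mathbb R^r)$, where the factor $\mathbb R^2$ distinguishes predictors from responses. For $a,b\in\{1,2\}$, let $E_{ab}=0\oplus(e_ae_b^T\otimes\mathrm{Id}_r)$. We claim that
$$e^TJE_{a_1b_1}J\cdots E_{a_kb_k}Je\ \text{ is the same for }J=J_0\text{ and }J=J_1\quad(0\le k\le m-2).\tag{6}$$

Write $J=J'+D$, where $D$ is half the projector onto the dummy coordinates, and expand. Any nonempty product of matrices $E_{ab}$ and $D$ has the form $0\oplus(M_1\otimes Q_1+M_2\otimes Q_2)$, where $Q_1,Q_2$ project onto the first $r_1$ and last $r_2$ coordinates. Its compression to the non-dummy coordinates is
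$$(M_1)_{11}(P_1-ee^T)+(M_2)_{22}P_2.$$
Since $De=0$, the expression in (6) is a fixed polynomial in the moments of order at most $k+1$. This proves (6).

**Step 2: the large models.** Fix $\tau\in(\sqrt\delta,1)$. Let $S$ be the $2\times2$ covariance (1) of the scalar model $V_1=B=\Sigma=\tau$, and put
$$A_\iota=J_\iota^{-1}-0\oplus(S^{-1}\otimes\mathrm{Id}_r),\qquad\iota=0,1.$$
An observation is $(x,w)$. Here $x\in\mathbb R^N$ holds the candidates, and $w\in\mathbb R^2\otimes\mathbb R^d$ holds the other predictors and the responses.

Let $U=(U_1,\dots,U_N)$ with $U_k\in\mathbb R^{d\times r}$, and put $h_k=(x_k,(\mathrm{Id}_2\otimes U_k^T)w)$. For $i\in\{0,\dots,N\}$, let $\Omega_{i,U}$ be the matrix of the quadratic form
$$w^T(S^{-1}\otimes\mathrm{Id}_d)w+\sum_{k=1}^Nh_k^TA_{\mathbf 1\{k=i\}}h_k.\tag{7}$$
For a small constant $\eta$, let
$$\mathcal U=\{U:\ \|U^TU-\mathrm{Id}\|\le\eta,\ \ \max_l\|U^Te_l\|\le\eta\}.$$
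We check that $P_{i,U}=\mathcal N(0,\Omega_{i,U}^{-1})$ is well defined and satisfies (A1)–(A3) for $U\in\mathcal U$.

Let $\overline U=U(U^TU)^{-1/2}$, so that $\|U-\overline U\|\le\eta$. After a rotation of $\mathbb R^d$, the law $P_{i,\overline U}$ is a product of blocks with covariances $J_0$, $J_1$ or $S$. It therefore satisfies (A1) strictly, with margins independent of the dimension. Since $\|\Omega_{i,U}-\Omega_{i,\overline U}\|\le C\eta$, the matrix $\Omega_{i,U}$ is positive definite. Moreover $V_1,V_1^{-1},B,\Sigma$ change by at most $C\eta$ in spectral norm. So (A1), and hence (A2), hold for small $\eta$.

For (A3) there are three cases.

- A candidate $k\ne i$ is exactly irrelevant. Indeed, the response–predictor block of a precision matrix is $-\Sigma^{-1}B$. As $\theta_0$ is null, (7) contains no product of $x_k$ with a response.
- If $i\ge1$, candidate $i$ has criterion $\xi(\theta_1)+O(\eta)>\delta$.
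- Each other predictor has a coordinate vector within $2\eta$ of the orthogonal complement of the range of $U$. Its criterion is therefore $\tau^2+O(\eta)>\delta$.

Thus $s=d$ for $i=0$. For $i\ge1$ we have $s=d+1$, and $I_1$ determines $i$.

**Step 3: the Gram matrix.** Let $\mathbf x_k\in\mathbb R^n$ hold the observations of candidate $k$. Let $\mathbb W$ be the $2n\times d$ matrix that stacks the observations of the other predictors above those of the responses. Put $G=\mathbb W\mathbb W^T/d$.

Let $\Pi$ be the projector onto the range of $U$. By (7), under $P_{i,U}$ we have
$$G=G^\circ+\mathbb W\Pi\mathbb W^T/d,\qquad G^\circ=\mathbb W^\circ\mathbb W^{\circ T}/d,\tag{8}$$
where $\mathbb W^\circ$ has $d-rN$ independent columns with law $\mathcal N(0,S\otimes\mathrm{Id}_n)$. The matrix $G-G^\circ$ is positive semidefinite, with expected trace at most $CnN/d$. Hence, for a suitable $C_0$, both $G$ and $G^\circ$ lie in the convex set
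$$\mathcal G=\{G:\|G-S\otimes\mathrm{Id}_n\|\le C_0\sqrt{n/d}\}$$
with probability $1-o(1)$, uniformly in $i$ and $U\in\mathcal U$.

**Step 4: the mixtures.** Let $\nu$ be the law of $U$ with independent $\mathcal N(0,1/d)$ entries. Let $f_i$ be the density of the sample when $U$ has the prior proportional to
$$(\det\Omega_{i,U})^{-n/2}\,\mathbf 1_{\mathcal U}(U)\,\nu(dU).$$
The determinant cancels the Gaussian normalizing constant. This device goes back to Kiefer and Schwartz [7]. A conditionally Gaussian mixture is also used in [10], for linear functionals in proportional dimensions.

Up to a constant, $f_i$ is thus the $\nu$-integral over $\mathcal U$ of $e^{-\mathcal Q/2}$, where $\mathcal Q$ is the sum of (7) over the sample. By symmetry the constant is the same for all $i\ge1$. For $G\in\mathcal G$, let $f_i^*$ be the same expression with the integral taken over all $U$. Put $f_i^*=0$ when $G\notin\mathcal G$.

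We compute $f_i^*$. Under $\nu$, the columns of the matrices $\mathbb WU_k$ are independent with law $\mathcal N(0,G)$. Regard $H_k=(\mathbf x_k,\mathbb WU_k)$ as a vector of $\mathbb R^{1+2r}\otimes\mathbb R^n$. Let $\Delta_{ab}$ be the $n\times n$ blocks of $G^{-1}-S^{-1}\otimes\mathrm{Id}_n$. The total exponent involving $H_k$ is $-\frac12H_k^TR_\iota^{-1}H_k$, where $\iota=\mathbf 1\{k=i\}$ and
$$R_\iota^{-1}=J_\iota^{-1}\otimes\mathrm{Id}_n+\mathcal D,\qquad\mathcal D=\sum_{a,b}E_{ab}\otimes\Delta_{ab},\qquad\|\mathcal D\|\le C\sqrt{n/d}.$$
For large $q$, the spectrum of $R_\iota$ lies in $[1/C,C]$.

Let $F_\iota$ be the $n\times n$ root block of $R_\iota$, and let $\varphi_F$ be the density of $\mathcal N(0,F)$. Gaussian integration gives
$$f_i^*=\psi_i(\mathbb W)\prod_{k=1}^N\varphi_{F_{\mathbf 1\{k=i\}}}(\mathbf x_k),\qquad\psi_1=\dots=\psi_N,\qquad\frac{\psi_1}{\psi_0}=\text{const}\cdot\Big(\frac{\det R_1}{\det R_0}\Big)^{1/2}\tag{9}$$
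for $G\in\mathcal G$. We set $\psi_i=0$ elsewhere.

Next we show that, uniformly in $i$,
$$\|f_i-f_i^*\|_{L^1}\to0.\tag{10}$$
Fix $\mathbb W$ with $G\in\mathcal G$, and normalize the integrand of $f_i^*$ to a probability law for $(\mathbf x,U)$. Under this law $H_k\sim\mathcal N(0,R_\iota)$, and the component of $U$ orthogonal to the rows of $\mathbb W$ has the same law as under $\nu$.

The other component is $\mathbb W^T(dG)^{-1}\mathbb WU$. Its expected squared Frobenius norm is at most $CnN/d$, both under this law and under $\nu$. So $U$ can be coupled with $\widetilde U\sim\nu$ in such a way that $\mathbb E\|U-\widetilde U\|_F^2=o(1)$. Both $\|\widetilde U^T\widetilde U-\mathrm{Id}\|$ and the largest row norm of $\widetilde U$ tend to zero in probability. Hence $U\in\mathcal U$ with probability $1-o(1)$, uniformly in $\mathbb W$.

This means that $\int f_i\,d\mathbf x=(1-o(1))\psi_i(\mathbb W)$ when $G\in\mathcal G$. Also $f_i\le f_i^*$ there. Together with Step 3, this proves (10). In particular $\int\psi_i\to1$.

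**Step 5: proof of (i).** With $\mathbf J_\iota=J_\iota\otimes\mathrm{Id}_n$, expand
$$R_\iota=\sum_{k\ge0}(-1)^k\mathbf J_\iota(\mathcal D\mathbf J_\iota)^k .$$
The root block of the $k$th term is a linear combination of the products $\Delta_{a_1b_1}\cdots\Delta_{a_kb_k}$, whose coefficients are, up to sign, the numbers in (6). The terms with $k\le m-2$ therefore cancel in $F_1-F_0$, and
$$\|F_1-F_0\|\le C(n/d)^{(m-1)/2}.$$

Fix $\mathbb W$ with $G\in\mathcal G$. Let $\mathbb E_0$ refer to independent $\mathbf x_k\sim\mathcal N(0,F_0)$, and put $\Lambda_k=\varphi_{F_1}(\mathbf x_k)/\varphi_{F_0}(\mathbf x_k)$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $F_0^{-1/2}F_1F_0^{-1/2}-\mathrm{Id}$. If $c$ is small enough, then
$$\mathbb E_0\Lambda_k^2=\prod_l(1-\lambda_l^2)^{-1/2}\le\exp(Cn^m/d^{m-1})\le\sqrt N .$$
The $\Lambda_k$ are independent with mean 1, so
$$\frac1N\,\mathbb E_0\max_k\Lambda_k\le N^{-1/4},\qquad\mathbb E_0\Big|\frac1N\sum_k\Lambda_k-1\Big|\le N^{-1/4}.\tag{11}$$

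Draw $i$ uniformly from $\{1,\dots,N\}$. By (9)–(11), any rule finds $i$ with probability at most
$$\frac1N\int\max_{i\ge1}f_i^*+o(1)\le N^{-1/4}\int\psi_1+o(1)\to0.$$
All these models have $s=d+1$, so (i) follows.

**Step 6: proof of (ii).** Put $\Phi(G)=\log(\det R_1/\det R_0)$. The differential of $\log\det R_\iota$ is $-\operatorname{tr}(R_\iota\,d\mathcal D)$. So $\Phi$ is $C$-Lipschitz on $\mathcal G$ for the trace norm, and (8) gives $\Phi(G)-\Phi(G^\circ)\to0$ in probability.

When $G^\circ\in\mathcal G$ we have $\|\mathbb W^\circ\|_F\le C\sqrt{nd}$. On that set, $\mathbb W^\circ\mapsto\Phi(G^\circ)$ is therefore $C\sqrt{n/d}$-Lipschitz for the Frobenius norm. Extend it to all matrices with the same constant. By the Gaussian Poincaré inequality, the extension has variance $O(n/d)$.

The law of $\mathbb W^\circ$ depends on neither $i$ nor $U$. By (9), there are thus constants $a_q$ such that $\psi_1/\psi_0=a_q(1+o(1))$ on a set of probability $1-o(1)$ under both $f_0$ and $f_1$. Integrating over this set and using (10) gives $a_q\to1$, and then $\int|\psi_1-\psi_0|\to0$. With (9)–(11), we obtain
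$$\Big\|\frac1N\sum_{i=1}^Nf_i-f_0\Big\|_{L^1}\to0.$$
These two mixtures have dimensionalities $d+1$ and $d$, which proves (ii).

**Step 7: the remaining terms.** This step is a standard second moment argument. Let $n\le c(\sqrt{q\log p}+\log p)$, and let $P_0$ be the standard Gaussian law of $(X,Y)$, for which $s=0$.

For $i\le p$ and $u\in\{\pm q^{-1/2}\}^q$, consider the Gaussian model
$$V_1=\mathrm{Id},\qquad B=\delta ue_i^T,\qquad\Sigma=\mathrm{Id}-\delta^2uu^T.$$
It belongs to $\mathcal P(p,q,\delta)$ and has $I_1=\{i\}$. In it $Y$ is standard Gaussian, and only the conditional law of $X_i$ given $Y$ differs from that under $P_0$.

Let $\Lambda_i$ be the likelihood ratio of the sample with respect to $P_0$, averaged over uniform $u$. Under $P_0$ and given the responses, the $\Lambda_i$ are independent with mean 1. For independent uniform $u,u'$, Gaussian integration and Hoeffding's lemma give
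$$\mathbb E_0\Lambda_i^2=\mathbb E\,(1-\delta^2\langle u,u'\rangle)^{-n}\le\mathbb E\,e^{Cn|\langle u,u'\rangle|}\le2\exp\big(C\min\{n,n^2/q\}\big)\le\sqrt p$$
for small $c$ and large $p$. So (11) holds with $p$ in place of $N$. Its two inequalities give (i) and (ii) respectively. ∎
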